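\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\lm}{\lambda_{\min}}
\newcommand{\dl}{\underline{d}}

\title{Regenerative Dual Convergence by Second Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider Online Linear Programming (OLP) with regenerative inputs. Shen's Dual Convergence Theorem bounds the mean squared error of the sample dual price by $Cm\log m\log\log n/n$. We ask two questions: (i) can this theorem be proved without partitions, exponential inequalities or empirical process theory, and (ii) are the logarithms needed. We answer the first by placing a single quadratic polynomial below the dual objective at each distance from the optimum, after which Chebyshev's inequality finishes the proof. The same argument answers the second, since it gives the bound $C/n$. As a consequence, both algorithms analyzed by Shen have regret $O(\sqrt n)$.
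\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

In Online Linear Programming, a seller with $m$ resources meets $n$ customers one at a time. Customer $j$ offers a price $r_j$ for a bundle $a_j\in\mathbb R^m$ and must be answered before the next customer arrives. With initial stock $nd\in\mathbb R^m$, the best revenue in hindsight is
\[
R_n^*=\max\Big\{\sum_{j=1}^n r_jx_j:\ \sum_{j=1}^n a_jx_j\le nd,\ \ 0\le x_j\le 1\Big\}.
\]
Many algorithms, such as those of \cite{AWY,LY}, compute dual prices from past orders and accept an order when its bid exceeds the price of its bundle. One therefore wants to know how quickly the dual solution $p_n^*$ approaches its limit $p^*$.

For i.i.d.\ inputs, Li and Ye \cite{LY} bound the mean squared error by $Cm\log m\log\log n/n$. They cut the price space into geometrically shrinking cubes and apply exponential inequalities on each cube. Under related assumptions, the rate was sharpened to $O(1/n)$ by Bray \cite{Bray} with empirical processes, by Jiang, Ma and Zhang \cite{JMZ} with two different partitions, and by Ma, Cao, Tsang and Xia \cite{MCTX} with either localized Rademacher complexity or a partition. Xu et al.\ \cite{Xu} adapt Bray's method to independent nonstationary inputs. For dependent inputs, \cite{BLM} bounds the regret of dual mirror descent. The closest work to ours is that of Shen \cite{Shen}, who carries the partition of \cite{LY} over to regenerative inputs by means of a Hoeffding-type inequality.

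The dual convergence proofs above all control the fluctuations of a continuum of nonsmooth functions. Our goal is to remove that step. The only nonlinear term in the dual objective is nonnegative, and a lower bound for it is enough. We bound it below by a quadratic polynomial in the price, and a polynomial is controlled at all prices at once by its coefficients.

In Section Two we state a variance bound for regenerative sums. It takes the place of the exponential inequality of \cite{Shen}, which we neither use nor reprove.

In Section Three we present the quadratic lower bound and the main result.

\begin{theorem}[Regenerative Dual Convergence]\label{main}
Under Assumptions \ref{A1}, \ref{A2} and \ref{A3}, for all $n,m\ge1$,
\[
\E\|p_n^*-p^*\|^2\le\frac{C_0}{n},\qquad
\E\|p_n^*-p^*\|\le\sqrt{\frac{C_0}{n}},\qquad
C_0=\frac{2^{14}\,T^2\,\bar a^6}{\lambda^2\lm^4}.
\]
\end{theorem}

For $m\ge2$ and $n\ge3$ we have $m\log m\log\log n>1/8$. Hence both inequalities of \cite[Theorem 1.2]{Shen} follow with $C=\max\{8C_0,\sqrt{8C_0}\}$, uniformly over the distributions that satisfy the assumptions.

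In Section Four we deduce regret bounds for the two policies analyzed in \cite{Shen}, where the stated orders are $\sqrt n$ and $\sqrt n\log n$.

\begin{theorem}[Regenerative Regret]\label{regret}
Under the same assumptions, the known-distribution policy and the dynamic learning policy with $O(\log n)$ geometric updates both have regret $O(\sqrt n)$.
\end{theorem}

In Section Five we discuss what remains open. All proofs are in the Appendix. The strongest outside result they use is Doob's $L^2$ maximal inequality.

Several ingredients are borrowed. The expansion of the objective is Knight's identity \cite{Knight}, in the form used in \cite{LY}. Locating a convex minimizer by inspecting a sphere is a standard device; see \cite{HP}. That a nonnegative term needs only a one-sided estimate is the viewpoint of Mendelson's small-ball method \cite{Men}. Variance bounds through regeneration cycles are also standard; see \cite{LMN}. Our contribution is the weighted quadratic bound of Proposition \ref{minorant}, which we have not seen elsewhere.

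\section{Regenerative Processes and a Variance Bound}

A sequence $X_1,X_2,\dots$ is a non-delayed regenerative process if there are random integer times $0=T_0<T_1<\cdots$ such that the cycles
\[
(\tau_k;\,X_{T_{k-1}+1},\dots,X_{T_k}),\qquad \tau_k=T_k-T_{k-1},
\]
are i.i.d. Its cycle-average law $\nu$ and its empirical law $\nu_n$ are defined by
\[
\nu\varphi=\frac1{\E\tau_1}\,\E\sum_{j=1}^{\tau_1}\varphi(X_j),\qquad
\nu_n\varphi=\frac1n\sum_{j=1}^n\varphi(X_j).
\]
Throughout, $\|\cdot\|$ is the Euclidean norm (the Frobenius norm for matrices), and $I(\cdot)$ is an indicator.

\begin{proposition}[Variance Bound]\label{var}
Suppose $\tau_1\le T$, and let $\varphi$ be bounded and measurable with values in a Euclidean space. Then
\[
\E\max_{t\le n}\Big\|\sum_{j=1}^t\big(\varphi(X_j)-\nu\varphi\big)\Big\|^2\le 9T^2n\,\nu\|\varphi\|^2 .
\]
\end{proposition}

In particular, with $\Gamma=9T^2$,
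\begin{equation}\label{V}
\E\|\nu_n\varphi-\nu\varphi\|^2\le\frac{\Gamma}{n}\,\nu\|\varphi\|^2 .
\end{equation}
Regeneration enters the proof of Theorem \ref{main} only through \eqref{V}.

\section{Online Linear Programming}

\subsection{Background}

Put $X_j=(r_j,a_j)$. After eliminating the multipliers of the constraints $x_j\le1$ and dividing by $n$, the dual program and its limit minimize
\[
f_n(p)=d^\top p+\nu_n(r-a^\top p)^+,\qquad f(p)=d^\top p+\nu(r-a^\top p)^+
\]
over $p\ge0$. Let $p_n^*$ be any minimizer of $f_n$, chosen measurably from $X_1,\dots,X_n$, and let $p^*$ minimize $f$.

\begin{assumption}[Boundedness]\label{A1}
The $a_j$ are identically distributed. There are constants $\bar r,\bar a,\dl>0$ such that $|r_j|\le\bar r$ and $\|a_j\|\le\bar a$ almost surely, and $d_i>\dl$ for every $i$.
\end{assumption}

Both objectives are at least $d^\top p$, and both are at most $\bar r$ at $p=0$. So minimizers exist, and each has $\|p\|_1<\bar r/\dl$. In particular they lie in
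\[
\Omega_p=\{p\ge0:\ \|p\|_1\le\bar r/\dl\}.
\]

\begin{assumption}[Non-degeneracy]\label{A2}
There are constants $\lm,\lambda,\mu>0$ such that all eigenvalues of $\E[a_1a_1^\top]$ are at least $\lm$ and, for every $j$ and $p\in\Omega_p$, almost surely
\[
\lambda|a_j^\top(p-p^*)|\le
\big|\Prob(r_j>a_j^\top p\mid a_j)-\Prob(r_j>a_j^\top p^*\mid a_j)\big|
\le\mu|a_j^\top(p-p^*)| .
\]
\end{assumption}

\begin{assumption}[Bounded Cycles]\label{A3}
The sequence $(X_j)$ is non-delayed regenerative, with $\tau_1\le T$.
\end{assumption}

These are Assumptions 1*--3* of \cite{Shen} with the unneeded parts removed, strict complementarity among them. That paper describes the prices as regenerative and the bundles as i.i.d., and its proofs treat functions of $(r_j,a_j)$ as regenerative with the same cycles. Assumption \ref{A3} states this convention explicitly. It allows $r_j$ to depend on $a_j$, and both may have either sign.

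\subsection{Regenerative Dual Convergence}

The proof has three steps. First we split the objective into a linear term and a nonnegative remainder (Proposition \ref{basic}). Second we bound the remainder from below (Proposition \ref{minorant}). Third we apply Chebyshev's inequality and integrate (Theorem \ref{general}).

Let $K=\Omega_p-p^*$, a convex set containing $0$, and let $z=r-a^\top p^*$. For real $y$ define
\begin{align*}
\chi(z,y)&=|I(z>y)-I(z>0)|,\\
\psi(z,y)&=I(z>0)(y-z)^++I(z\le0)(z-y)^+ .
\end{align*}
Thus $\chi(z,a^\top u)$ indicates that the prices $p^*+u$ and $p^*$ lead to different decisions. Checking the two signs of $z$ gives $0\le\psi\le|y|\chi$ and
$(z-y)^+=z^+-yI(z>0)+\psi(z,y)$. Therefore
\begin{equation}\label{expand}
f_n(p^*+u)-f_n(p^*)=g_n^\top u+\nu_n\psi(z,a^\top u),\qquad g_n=d-\nu_n[aI(z>0)].
\end{equation}
The same identity holds for $f$, with $\nu$ and $g=d-\nu[aI(z>0)]$. We set
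\[
\theta=\frac{\lm}{4\bar a},\qquad s_0=\frac1{4\lambda\theta},\qquad c=\lambda\theta^2,
\]
and note that $4\theta\le\bar a$, because $\lm\le\bar a^2$.

\begin{proposition}\label{basic}
Under Assumptions \ref{A1}, \ref{A2} and inequality \eqref{V}, the law of $a$ under $\nu$ is that of $a_1$. Moreover, each $u\in K$ satisfies $\|u\|\le s_0$, $g^\top u\ge0$, and
\begin{equation}\label{margin}
\lambda|a^\top u|\le\nu\big[\chi(z,a^\top u)\mid a\big]\le\mu|a^\top u|\quad\text{almost surely.}
\end{equation}
\end{proposition}

The next proposition is the heart of the argument. Orders with $z$ slightly above zero contribute about $y^+$ to $\psi$, and orders with $z$ slightly below zero contribute about $(-y)^+$. We thin the two groups so that they have equal conditional mass. Their mean contribution is then proportional to $|y|$, which on a bounded interval dominates a multiple of $y^2$.

\begin{proposition}[Quadratic Lower Bound]\label{minorant}
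Under the same hypotheses, for each $s\in(0,s_0]$ there is a bounded function $\Phi_s(r,a)$ with values in a Euclidean space such that
\[
\nu\|\Phi_s\|^2\le3\bar a^2\lambda\theta s
\]
and, almost surely, for all $u\in K$ with $\|u\|=s$,
\[
\nu_n\psi(z,a^\top u)\ \ge\ 2cs^2-\sqrt3\,s\,\|\nu_n\Phi_s-\nu\Phi_s\| .
\]
\end{proposition}

The function $\Phi_s$ does not depend on the direction of $u$, so no union bound is needed. Its second moment is proportional to $s$, so the Chebyshev bound can be integrated over $s$ without losing a logarithm.

\begin{theorem}\label{general}
Let $(X_j)$ be any sequence that satisfies \eqref{V} for some probability law $\nu$, all $n$ and all bounded $\varphi$. Under Assumptions \ref{A1} and \ref{A2},
\[
\E\|p_n^*-p^*\|^2\le\frac{1408\,\Gamma\,\bar a^6}{\lambda^2\lm^4\,n}.
\]
\end{theorem}

Theorem \ref{main} follows by taking $\Gamma=9T^2$, since $9\cdot1408<2^{14}$, and applying Jensen's inequality.

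Shen asks whether dual convergence extends to other stationary inputs. For a stationary sequence, let $\rho_k$ be the maximal correlation between functions of $X_1$ and of $X_{1+k}$. Expanding the variance in each coordinate gives \eqref{V} with $\Gamma=1+2\sum_{k\ge1}\rho_k$. Theorem \ref{general} therefore gives a positive answer whenever this sum is finite.

\section{Regret Analysis for Algorithms}

\subsection{Counting Disagreements}

The policies considered here propose $\tilde x_t\in\{0,1\}$ at time $t$. They set $x_t=\tilde x_t$ if $\sum_{j<t}a_jx_j+a_t\tilde x_t\le nd$, and $x_t=0$ otherwise. The regret of such a policy $\pi$ is
\[
\Delta_n(\pi)=\E\Big[R_n^*-\sum_{t=1}^n r_tx_t\Big].
\]
Assumptions \ref{A1}--\ref{A3} hold throughout this section. All constants depend only on the parameters in those assumptions, so the bounds also hold for the worst-case regret. Let $H$ be the number of $t\le n$ with $\tilde x_t\ne I(r_t>a_t^\top p^*)$.

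\begin{proposition}\label{count}
Every such policy satisfies
\[
\Delta_n(\pi)\le\bar r\Big(1+\frac{6T\bar a}{\dl}\sqrt n+\Big(1+\frac{\bar a}{\dl}\Big)\E H\Big).
\]
\end{proposition}

\subsection{Known Distribution}

The policy $\pi_1$ proposes $\tilde x_t=I(r_t>a_t^\top p^*)$. Here $H=0$, so Proposition \ref{count} gives $\Delta_n(\pi_1)=O(\sqrt n)$.

\subsection{Dynamic Learning}

Choose $\gamma\in(1,2]$ and an integer $L\ge1$ with $\lfloor\gamma^L\rfloor=n$, and put $t_k=\lfloor\gamma^k\rfloor$. The policy $\pi_2$ rejects the first $t_1$ orders. For $1\le k<L$ and $t_k<t\le t_{k+1}$, it proposes $\tilde x_t=I(r_t>a_t^\top p^*_{t_k})$.

\begin{theorem}\label{dynamic}
The dynamic learning policy satisfies $\Delta_n(\pi_2)=O(\sqrt n+L)$.
\end{theorem}

As in the analysis of \cite{Shen}, a geometric schedule has $L=O(\log n)$; for example, $L=\lceil\log_2n\rceil$ and $\gamma=n^{1/L}$. This gives Theorem \ref{regret}.

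\section{Open Problems}

The constant in \cite[Theorem 1.2]{Shen} is an unspecified function of the parameters in the assumptions. Ours is explicit, but we do not claim that it is sharp. Replacing $|y|$ by a quadratic is wasteful when $\bar a^2/\lm$ is large, and this ratio is always at least $m$. It would be interesting to know whether \eqref{V} alone gives a bound of order $\Gamma\bar a^2/(\lambda^2\lm^2n)$.

We have also not treated the action-history-dependent algorithm of \cite{LY}. A logarithmic regret bound for it under regenerative inputs would require control of the remaining stock as well as of the prices.

\appendix
\section{Proofs}

\subsection{Proof of Proposition \ref{var}}

\begin{proof}
Let $\bar\varphi=\varphi-\nu\varphi$. Let $Y_k$ and $Z_k$ be the sums of $\bar\varphi(X_j)$ and of $\|\bar\varphi(X_j)\|$ over the $k$th cycle. The $Y_k$ are i.i.d.\ with mean zero, and $\|Y_k\|\le Z_k$. By Cauchy--Schwarz,
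\[
\E Z_k^2\le T\,\E\tau_1\,\nu\|\bar\varphi\|^2\le T^2\,\nu\|\varphi\|^2 .
\]
The first $n$ observations lie in the first $n$ cycles, so
\[
\max_{t\le n}\Big\|\sum_{j\le t}\bar\varphi(X_j)\Big\|\le\max_{k\le n}\|Y_1+\dots+Y_k\|+\max_{k\le n}Z_k .
\]
Doob's inequality states that $\E\max_{k\le n}\|M_k\|^2\le4\E\|M_n\|^2$ for a martingale $M$. Hence the first term on the right has $L^2$ norm at most $2(n\E Z_1^2)^{1/2}$. The second has $L^2$ norm at most $(n\E Z_1^2)^{1/2}$. Add these bounds and square.
\end{proof}

\subsection{Proof of Proposition \ref{basic}}

\begin{proof}
By \eqref{V}, $\E\nu_n\varphi\to\nu\varphi$ for bounded $\varphi$. This identifies the law of $a$ under $\nu$. For a Borel set $B$ and every $j$, Assumption \ref{A2} places $\E[\chi(z_j,a_j^\top u)I(a_j\in B)]$ between $\lambda$ and $\mu$ times $\E[|a_1^\top u|I(a_1\in B)]$. Averaging over $j\le n$ and letting $n\to\infty$ gives \eqref{margin}.

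In particular $|a^\top u|\le1/\lambda$ almost surely. Hence $\lm\|u\|^2\le\nu(a^\top u)^2\le\bar a\|u\|/\lambda$, which gives $\|u\|\le s_0$.

Finally, for $0<\epsilon\le1$, the expansion of $f$, the bound $\psi\le|y|\chi$ and \eqref{margin} give
\[
0\le f(p^*+\epsilon u)-f(p^*)\le\epsilon\,g^\top u+\epsilon^2\mu\bar a^2\|u\|^2 .
\]
Divide by $\epsilon$ and let $\epsilon\to0$ to obtain $g^\top u\ge0$.
\end{proof}

\subsection{Proof of Proposition \ref{minorant}}

\begin{proof}
Fix a conditional law of $r$ given $a$ under $\nu$. Discard a null set of values of $a$, so that $\|a\|\le\bar a$ and \eqref{margin} holds for all $u$ in a countable dense set $K_0\subset K$. Almost surely no $a_j$ is discarded.

Put $\delta=\theta s$, so that $\lambda\delta\le1/4$. Let $B_+=\{0<z\le\delta\}$ and $B_-=\{-\delta<z\le0\}$, write $q_\pm=\nu(B_\pm\mid a)$, and define
\[
w_\pm=\begin{cases}\lambda\delta\,I(B_\pm)/q_\pm,&\text{if }q_\pm\ge\lambda\delta,\\ \lambda\delta,&\text{otherwise.}\end{cases}
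\]
In both cases $0\le w_\pm\le1$ and $\nu[w_\pm\mid a]=\lambda\delta$. We claim that for $u\in K$ and $y=a^\top u$,
\begin{equation}\label{hinge}
\psi(z,y)\ge w_+(y-\delta)^++w_-(-y-\delta)^+ .
\end{equation}
If $|y|\le\delta$, the right side is zero. If $y>\delta$, then, since $K$ contains the segment $[0,u]$, there are $u'\in K_0$ with $a^\top u'\in(0,\delta)$ arbitrarily close to $\delta$. For these, $\chi(z,a^\top u')\le I(B_+)$, so \eqref{margin} gives $q_+\ge\lambda\delta$. Thus $w_+\le I(B_+)$, while $\psi(z,y)=y-z\ge y-\delta$ on $B_+$. If $y<-\delta$, the same argument gives $w_-\le I(B_-)$, while $\psi(z,y)=z-y\ge-y-\delta$ on $B_-$. This proves \eqref{hinge}.

Now let $u=s\omega\in K$ with $\|\omega\|=1$. Since $|y|\le\bar as$,
\[
(\pm y-\delta)^+\ge\frac{|y|\pm y}2-\delta\ge\frac{y^2}{2\bar as}\pm\frac y2-\delta .
\]
With $w=(w_++w_-)/2$ and $v=(w_+-w_-)/2$, inequality \eqref{hinge} therefore yields
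\begin{equation}\label{poly}
\psi(z,a^\top u)\ge s\Big(\frac{w\,(a^\top\omega)^2}{\bar a}+v\,a^\top\omega-2\theta w\Big)=s\,\langle\Phi_s,U\rangle,
\end{equation}
where
\[
\Phi_s=\Big(\frac{w\,aa^\top}{\bar a},\ va,\ -2\theta w\Big),\qquad U=(\omega\omega^\top,\ \omega,\ 1),\qquad\|U\|=\sqrt3 .
\]
Because $\nu[w\mid a]=\lambda\theta s$ and $\nu[v\mid a]=0$,
\[
\langle\nu\Phi_s,U\rangle\ge\lambda\theta s\Big(\frac{\lm}{\bar a}-2\theta\Big)=2cs .
\]
Averaging \eqref{poly} over the sample and applying Cauchy--Schwarz to $\langle\nu_n\Phi_s-\nu\Phi_s,U\rangle$ proves the lower bound.

For the second moment, $|v|\le w\le1$ and $4\theta\le\bar a$ give $\|\Phi_s\|^2\le w^2(2\bar a^2+4\theta^2)\le3\bar a^2w$, and $\nu w=\lambda\theta s$.
\end{proof}

\subsection{Proof of Theorem \ref{general}}

\begin{proof}
Let $D=\|p_n^*-p^*\|$, so that $D\le s_0$. Put $\xi=\|g_n-g\|$ and $\eta_s=\|\nu_n\Phi_s-\nu\Phi_s\|$. By \eqref{V},
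\[
\E\xi^2\le\frac{\Gamma\bar a^2}n,\qquad\E\eta_s^2\le\frac{3\Gamma\bar a^2\lambda\theta s}n .
\]
Fix $s\in(0,s_0]$ and suppose $D\ge s$. The point $u=(s/D)(p_n^*-p^*)$ lies in $K$ and has norm $s$. By convexity, $f_n(p^*+u)\le f_n(p^*)$. Combining \eqref{expand}, the inequality $g^\top u\ge0$ and Proposition \ref{minorant}, we get almost surely on this event
\[
0\ge-s\xi+2cs^2-\sqrt3\,s\,\eta_s .
\]
So either $\xi\ge cs$ or $\sqrt3\,\eta_s\ge cs$. By Chebyshev's inequality,
\[
\Prob(D\ge s)\le\Prob(\xi\ge cs)+\frac{9\Gamma\bar a^2\lambda\theta}{c^2ns}.
\]
Multiply by $2s$ and integrate over $(0,s_0]$. Since $\lambda\theta s_0=1/4$,
\[
\E D^2\le\frac{\E\xi^2}{c^2}+\frac{18\Gamma\bar a^2\lambda\theta s_0}{c^2n}\le\frac{11}2\cdot\frac{\Gamma\bar a^2}{c^2n}.
\]
Substituting $c=\lambda\lm^2/(16\bar a^2)$ completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{count}}

\begin{proof}
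Since $\|p^*\|_1<\bar r/\dl$, the set $K$ contains small positive multiples of each coordinate vector and of $\pm p^*$. Proposition \ref{basic} then gives $g\ge0$ and $g^\top p^*=0$. Put $x_t^\circ=I(z_t>0)$ and
\[
W=\max_{t\le n}\Big\|\sum_{j\le t}a_jx_j^\circ-t(d-g)\Big\| .
\]
By Proposition \ref{var}, $\E W\le3T\bar a\sqrt n$. Weak duality gives
\[
R_n^*\le nf_n(p^*)=\sum_{t\le n}r_tx_t^\circ+\Big(n(d-g)-\sum_{t\le n}a_tx_t^\circ\Big)^{\!\top}p^*\le\sum_{t\le n}r_tx_t^\circ+\frac{\bar r}{\dl}W .
\]
The proposals up to time $t$ consume at most $td_i+W+\bar aH$ of resource $i$. By induction on $t$, it follows that $x_t=\tilde x_t$ whenever $(n-t)\dl\ge W+\bar aH$. Hence $x_t\neq x_t^\circ$ for at most $H+1+(W+\bar aH)/\dl$ values of $t$, and each of these costs at most $\bar r$. Thus
\[
R_n^*-\sum_{t\le n}r_tx_t\le\bar r\Big(1+\frac{2W}{\dl}+\Big(1+\frac{\bar a}{\dl}\Big)H\Big).
\]
Taking expectations proves the claim.
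\end{proof}

\subsection{Proof of Theorem \ref{dynamic}}

\begin{proof}
Fix $u\in K$. The first $\ell$ orders lie in the first $\ell$ cycles, so \eqref{margin} gives
\begin{equation}\label{block}
\E\sum_{j\le\ell}\chi(z_j,a_j^\top u)\le\ell\,\E\tau_1\,\nu\chi(z,a^\top u)\le\ell T\mu\bar a\|u\| .
\end{equation}
Let $\sigma_k$ be the first regeneration time at or after $t_k$, so that $\sigma_k<t_k+T$. The index of the cycle ending at $\sigma_k$ is a stopping time for the i.i.d.\ cycles. The orders after $\sigma_k$ therefore form a copy of the original process that is independent of $p_{t_k}^*$.

Condition on $p_{t_k}^*$, apply \eqref{block} to this copy with $\ell=t_{k+1}-t_k$, and then use Theorem \ref{main}. The expected number of disagreements in $(t_k,t_{k+1}]$ is at most
\[
T+(t_{k+1}-t_k)\,T\mu\bar a\sqrt{C_0/t_k}.
\]
Since $t_{k+1}<2(t_k+1)\le4t_k$, we have
\[
\sum_{k=1}^{L-1}\frac{t_{k+1}-t_k}{\sqrt{t_k}}\le\sum_{t=1}^n\frac2{\sqrt t}\le4\sqrt n .
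\]
As $t_1\le2$, this gives $\E H\le2+TL+4T\mu\bar a\sqrt{C_0n}$. Proposition \ref{count} completes the proof.
\end{proof}

\end{document}
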